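\documentclass[conference]{IEEEtran}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newenvironment{proof}{{\bf Proof:}}{\hfill\rule{2mm}{2mm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{Unsupervised Crowdsourcing at the Oracle Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a requester who must label $N$ binary items, each with error probability at most $\alpha$, by buying predictions from worker classes with known prices and unknown confusion matrices. No ground truth is available. Didwania, Nair and Hemachandra gave algorithms that are optimal as $\alpha\downarrow0$ against a benchmark that uses one class and ignores its confusion matrix. We compete instead with the exact optimum of an oracle that knows every parameter. Our algorithm meets the error threshold for every $N$ and every instance. Its expected total cost exceeds that of the oracle by $O(L\sqrt N+(NL)^{2/3})$, where $L=\log(1/\alpha)$. We prove that this order is minimax optimal in both parameters for small $\alpha$ and $N\le\alpha^{-\nu}$, for any fixed $\nu<3$. We also prove that the exponent $2/3$ cannot be lowered at any fixed $\alpha$.
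\end{abstract}

\section{Introduction}

Crowdsourcing platforms sell noisy labels at several levels of price and quality. A requester who needs reliable labels buys several predictions per item and combines them. She must decide whom to ask and when to stop, usually without any item whose true label she knows.

Didwania, Nair and Hemachandra \cite{dnh} modelled this task using $M$ worker classes, each with a known price $p_k$ and an unknown confusion matrix. Their algorithms select one class by spectral estimation. They then label each item by testing which way the predictions of that class are biased. Their main result \cite[Theorem III.1]{dnh} concerns $M\ge3$ classes with symmetric accuracies $c_k$. It guarantees error at most $\alpha$ on each item. For large $N$ and with high probability, it also gives a cost per item of
\begin{equation}\label{eq:old}
\min_k\frac{p_k}{d(c_k,1/2)}\,\log(1/\alpha)
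\end{equation}
to first order as $\alpha\downarrow0$, where $d$ is the binary relative entropy. A companion theorem treats asymmetric matrices. Three issues remain.

Firstly, the estimated matrices are discarded once a class has been selected. Heuristics that retain them did well in the experiments of \cite{dnh}, but were left without a guarantee.

Secondly, one class may not be enough. The cheapest way to confirm one label can differ from the cheapest way to confirm the other \cite{li}.

Thirdly, a first-order statement says little at a threshold such as $\alpha=0.05$. There, one unnecessary query per item can be a large part of the bill.

In this paper we address all three issues. Our benchmark is the exact minimum cost for known parameters, taken over all adaptive and randomized ways of using the classes. We make the following contributions.

\noindent{\bf 1.} We give an algorithm that builds its tests from the estimated matrices and still errs with probability at most $\alpha$ on each item. This holds for all $N,M\ge1$, all confusion matrices in the model, and every vector of true labels (see Section~\ref{sec:alg}).

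\noindent{\bf 2.} We bound its total excess cost over the oracle by $O(L\sqrt N+(NL)^{2/3})$, for all $N$ and $\alpha$ (Theorem~\ref{thm:main}). The ratio of its cost to the oracle cost is therefore $1+O(N^{-1/3})$, uniformly in $\alpha\le1/4$. For large $N$, this divides the constant in \eqref{eq:old} by more than four.

\noindent{\bf 3.} We prove lower bounds showing that both terms in the excess cost are necessary (see Section~\ref{sec:lower}). These apply to all algorithms, including those that interleave exploration and exploitation, a direction proposed in \cite{dnh}.

\noindent{\bf 4.} We evaluate the saving on an instance from \cite{dnh} (see Section~\ref{sec:case}).

\medskip
\noindent{\bf Related Literature}

The confusion matrix model is due to Dawid and Skene \cite{ds}, and spectral estimators for it are analysed in \cite{zhang}. Budgets that are optimal up to constant factors are obtained in \cite{kos,khetan}. Error exponents for a given number of responses are studied in \cite{gao,ariu}. These results do not bound the additive excess over an exact sequential optimum.

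With known parameters, labelling one item is a problem of sequential testing with a choice of experiments \cite{wald,chernoff,nj,nv}. The closest work is that of Li et al.\ \cite{li}, who study priced sources with known asymmetric accuracies under a posterior stopping criterion. They show that switching between two specialist sources is optimal up to an additive remainder, while an exactly optimal policy may need every source. The first part of Lemma~\ref{lem:oracle} uses their switching rule and is not new in substance. A constant remainder per item adds up to order $N$, so that estimate cannot by itself give our bound.

For unknown parameters, \cite{deshmukh} gives first-order optimal tests for a fixed set of composite hypotheses as the error tends to zero. The effect of mismatch on error exponents is quantified in \cite{boroumand}. Ham et al.\ \cite{ham} obtain a valid, first-order optimal plug-in test of a population proportion from pilot data with verified labels. In contrast, we have no verified labels, we allow $\alpha$ to stay fixed, and we determine the order of the cost of learning.

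We borrow two further ideas. Finding one representative of each group and sampling it heavily is a device from active clustering; see \cite{thuot}. The exponent $2/3$ arises as it does in partial monitoring \cite{bartok}, where comparing two good actions can require paying for a bad one.

\section{Model and Preliminaries}

We write $[N]=\{1,\dots,N\}$, $x_+=\max(x,0)$, and $\mathbf I(\cdot)$ for the indicator function. Logarithms are natural, and
\[
d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.
\]
Throughout, $\alpha\in(0,1/2)$ and $L=\log(1/\alpha)$. For $\alpha\ge1/2$, guessing suffices.

\subsection{Problem formulation}

The model is that of \cite{dnh}. The labels $\ell_1,\dots,\ell_N\in\{0,1\}$ are independent, with $P(\ell_j=i)=w_i>0$. A query to class $k\in[M]$ costs $p_k>0$. On an item with label $i$, it returns $i$ with probability $c_k(i)\in(1/2,1)$. Responses are independent given the labels, and queries may be repeated. We write $c_k(i,z)$ for the probability of response $z$ under label $i$.

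An \emph{instance} is a triple $\theta=(p,w,c)$. An algorithm is given $p$, $N$ and $\alpha$. It makes queries adaptively and outputs labels $\hat\ell_j$. It is \emph{$\alpha$-sound} if, on every instance, it stops almost surely and
\begin{equation}\label{eq:sound}
P(\hat\ell_j\ne i\mid\ell_j=i)\le\alpha
\end{equation}
for all $j\in[N]$ and $i\in\{0,1\}$. This is the guarantee provided by the test in \cite[Lemma III.1]{dnh}, and it implies $P(\hat\ell_j\ne\ell_j)\le\alpha$. We denote the expected total payment, including exploration, by $\Cost_\theta$.

For $\kappa\in(0,1/4)$, let $\Theta_\kappa$ be the set of instances with
\[
w_i\ge\kappa,\quad \tfrac12+\kappa\le c_k(i)\le1-\kappa,\quad \kappa\le p_k\le\tfrac1\kappa .
\]
Every instance lies in some $\Theta_\kappa$, and our algorithm is not told $\kappa$. The letters $C$ and $b$ denote large and small positive constants that may change from line to line. Unless stated otherwise, they depend only on $\kappa$ and $M$.

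\subsection{Oracle cost}

A \emph{test} $\pi$ is an adaptive, possibly randomized procedure for a single item that stops almost surely with a verdict $\hat\ell$. Let $\tau_k$ be its number of queries to class $k$, and put $\tau=\sum_k\tau_k$ and $Q=\sum_kp_k\tau_k$. With $P_i$ and $\E_i$ referring to true label $i$, its errors and cost are
\[
e_i(\pi)=P_i(\hat\ell\ne i),\qquad K_\theta(\pi)=w_0\E_0Q+w_1\E_1Q.
\]
The oracle cost per item is
\[
V_\theta(\beta)=\inf\{K_\theta(\pi):e_0(\pi),e_1(\pi)\le\beta\}.
\]

Every $\alpha$-sound algorithm has $\Cost_\theta\ge NV_\theta(\alpha)$. Indeed, if all items other than $j$ are simulated under $\theta$, the queries on item $j$ form a test with errors at most $\alpha$. We therefore define the \emph{regret}
\[
\Reg_\theta=\Cost_\theta-NV_\theta(\alpha)\ge0.
\]
To describe the size of the benchmark, set
\[
D_k(i)=d(c_k(i),1-c_k(1-i)),\quad r_i=\min_k\frac{p_k}{D_k(i)},
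\]
and $r(\theta)=w_0r_0+w_1r_1$.

\begin{lemma}\label{lem:oracle}
For $\theta\in\Theta_\kappa$, $\beta\in(0,1/2]$ and $x\ge0$,
\begin{align}
|V_\theta(\beta)-r(\theta)\log(1/\beta)|&\le C,\label{eq:first}\\
V_\theta(\beta e^{-x})-V_\theta(\beta)&\le Cx.\label{eq:lip}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:oracle}. Inequality \eqref{eq:lip} bounds the price of a safety margin in the error threshold.

\section{Unknown Confusion Matrices}\label{sec:alg}

Our algorithm, called CWT (Calibrated Weighted Test), is stated as Algorithm~\ref{alg:cwt}. It treats symmetric and asymmetric matrices alike. Its parameters are
\begin{gather*}
n=\lceil L\sqrt N+(NL)^{2/3}\rceil,\qquad s=\min(1,n/N),\\
T=\lceil L(1+\log N)^2\rceil,\qquad \delta=\frac{\alpha}{2N^2},\\
\alpha'=\alpha\Bigl(1-\frac1{2N}\Bigr)(5M)^{-s}.
\end{gather*}

\begin{algorithm}[t]
\caption{CWT}\label{alg:cwt}
\begin{algorithmic}[1]
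\Statex \emph{Explore phase}
\State Run SignTest$(j,\delta)$ for $j=1,2,\dots$ until both verdicts have appeared. If this never happens, output the $N$ verdicts and halt. Otherwise let $J_i$ be the first item with verdict $i$.
\State For each $k$ and $i$, make $n$ new class-$k$ queries on item $J_i$. Let $\hat c_k(i)$ be the fraction that return $i$.
\State Make one new class-1 query on each of the first $\min(n,N)$ items, and compute $\hat w$ by \eqref{eq:what}.
\Statex \emph{Exploit phase}
\State If $\hat\theta=(p,\hat w,\hat c)$ is a valid instance and \eqref{eq:lp} is feasible, let $\hat\pi$ solve \eqref{eq:lp}. Otherwise let $\hat\pi$ be SignTest$(\cdot,\alpha')$.
\State Label every item by running $\hat\pi$ with new queries.
\end{algorithmic}
\end{algorithm}

\subsection{Explore Phase: Calibrating on Two Items}

We first need a test that requires no estimates. SignTest$(j,\beta)$ queries class 1 on item $j$ repeatedly. Let $S_t$ be the number of ones minus the number of zeros after $t$ queries. The test stops when
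\[
|S_t|\ge\sqrt{2t\log(t(t+1)/\beta)},
\]
and returns $\mathbf I(S_t>0)$. It is a variant of the DirectionTest of \cite{dnh}, based on Hoeffding's inequality.

\begin{lemma}\label{lem:sign}
Let $\beta\le1/2$. On every instance and under either label, SignTest$(j,\beta)$ stops almost surely and errs with probability at most $\beta$. On $\Theta_\kappa$, its expected cost under either label is at most $C\log(1/\beta)$.
\end{lemma}

Step 1 uses this test to find one item of each label. These two items then serve as ground truth in Step 2. If $f$ is the fraction of ones seen in Step 3, we set
\begin{equation}\label{eq:what}
\hat w_1=\frac{f-1+\hat c_1(0)}{\hat c_1(0)+\hat c_1(1)-1},\qquad \hat w_0=1-\hat w_1.
\end{equation}

\subsection{Exploit Phase: Testing with Weighted Errors}

A test with error $\alpha$ under $\hat\theta$ may have a larger error under $\theta$, and the discrepancy grows with the number of responses. We compensate by charging more for late mistakes. Put
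\[
\mu=\min_{k,i}(1-\hat c_k(i)),\qquad \psi(t)=\frac{t^2}{4sn\mu^2}.
\]
Writing $\hat\E_i$ for expectation under $\hat\theta$ and label $i$, we solve
\begin{equation}\label{eq:lp}
\begin{aligned}
&\text{minimize } K_{\hat\theta}(\pi)\text{ over tests with }\tau\le T,\\
&\text{subject to }\hat\E_i\bigl[e^{\psi(\tau)}\mathbf I(\hat\ell\ne i)\bigr]\le\alpha',\quad i=0,1.
\end{aligned}
\end{equation}
This is a linear program with at most $(M+2)(T+1)^{2M}$ variables, and its minimum is attained whenever it is feasible (see Appendix~\ref{app:main}). The weight is chosen to make the following lemma hold, however poor the estimates are.

\begin{lemma}\label{lem:transfer}
Let $\xi=\max_{k,i}|\hat c_k(i)-c_k(i)|$. Every test feasible for \eqref{eq:lp} has true errors at most $\alpha'e^{sn\xi^2}$.
\end{lemma}

\begin{proof}
We have $c_k(i,z)/\hat c_k(i,z)\le1+\xi/\mu$. So the true probability of a history of length $t$ is at most $e^{t\xi/\mu}$ times its probability under $\hat\theta$. By the AM--GM inequality, $t\xi/\mu\le\psi(t)+sn\xi^2$. Now sum over the histories that end in a wrong verdict.
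\end{proof}

\begin{remark}
When $J_0$ and $J_1$ are labelled correctly, $e^{sn\xi^2}$ has mean at most $(5M)^s$, and $\alpha'$ absorbs this factor. We thus average over the estimation error. No confidence interval for the confusion matrices enters the algorithm. The width of such intervals was the obstacle identified in \cite{dnh}.
\end{remark}

\subsection{Performance Guarantee}

\begin{theorem}\label{thm:main}
Let $N,M\ge1$ and $\alpha\in(0,1/2)$. On every instance, CWT stops almost surely and satisfies
\[
P(\hat\ell_j\ne\ell_j\mid\ell_1,\dots,\ell_N)\le\alpha\quad\text{for all }j\in[N].
\]
Moreover, for every $\kappa$ and every $\theta\in\Theta_\kappa$,
\[
\Cost_\theta\le NV_\theta(\alpha)+C\bigl(L\sqrt N+(NL)^{2/3}\bigr),
\]
where $C$ depends only on $\kappa$ and $M$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. We note some consequences.

$\bullet$ For $\alpha\le1/4$ we have $V_\theta(\alpha)\ge bL$, by \eqref{eq:info} below. Hence
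\[
\Cost_\theta\le(1+CN^{-1/3})\,NV_\theta(\alpha).
\]
For every fixed $\alpha$, the cost per item converges to $V_\theta(\alpha)$, which no sound algorithm can beat.

$\bullet$ For fixed $N$, Lemma~\ref{lem:oracle} gives
\[
\limsup_{\alpha\downarrow0}\frac{\Cost_\theta}{NL}\le r(\theta)+\frac C{\sqrt N}.
\]
Since $D_k(i)>d(c_k(i),1/2)$, the constant $r(\theta)$ is strictly smaller than that of \cite{dnh} on every instance.

$\bullet$ For symmetric matrices, $r(\theta)$ is less than a quarter of the constant in \eqref{eq:old}. To see this, put $u=2c_k-1$ and compare term by term:
\begin{align*}
d(c_k,1-c_k)&=\sum_{l\ge1}\frac{2u^{2l}}{2l-1},\\
d(c_k,1/2)&=\sum_{l\ge1}\frac{u^{2l}}{2l(2l-1)}.
\end{align*}

\begin{remark}
The theorem of \cite{dnh} also identifies the class $k^*$ minimizing $\max_ip_k/d(c_k(i),1/2)$. Its failure probability is at most $M^2\exp(-N^{1-2\gamma}/2)$ for $\gamma\in(0,1/2)$ and $N\ge N_0(\gamma)$. CWT does not need $k^*$, but its explore phase can find it. Run Steps 1 and 2 with $n=N$ and $\delta=e^{-N}/N$, at expected cost $O(N)$, and minimize the estimated objective. Step 1 fails to supply two correct items with probability at most $e^{-N}+2(1-\kappa/2)^N$. The objective is Lipschitz on $\Theta_{\kappa/2}$. If $\Delta$ is the gap between its two smallest values, Hoeffding's inequality therefore bounds the failure probability by $C\exp(-bN\min(1,\Delta^2))$.
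\end{remark}

\section{Lower Bounds}\label{sec:lower}

CWT learns nothing from the responses collected in its exploit phase. Our next result shows that, over a wide range of $N$, using them cannot improve the order of the worst-case regret.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa_0>0$ with the following property. For each $\nu\in(0,3)$ there are $b,\alpha_0>0$, depending only on $\nu$, such that if $M\ge2$, $\alpha\le\alpha_0$ and $1\le N\le\alpha^{-\nu}$, then every $\alpha$-sound algorithm has
\[
\sup_{\theta\in\Theta_{\kappa_0}}\Reg_\theta\ge b\bigl(L\sqrt N+(NL)^{2/3}\bigr).
\]
\end{theorem}

In this range, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the minimax regret over $\Theta_\kappa$ up to a constant factor, for every $\kappa\le\kappa_0$. For large $N$, the range includes the choice $\alpha=\beta/N$ with $\beta$ fixed, which makes all labels correct with probability at least $1-\beta$.

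The hard instances contain a class that is nearly tied for best on items of label 1 and is wasteful on items of label 0. The value of its responses on the first kind of item depends on its accuracy on the second kind. Measuring that accuracy requires wasteful queries.

The exponent $2/3$ is also necessary at each fixed $\alpha$, even for symmetric matrices.

\begin{theorem}\label{thm:fixed}
Fix $\alpha\in(0,1/2)$ and $M\ge2$. There are $\kappa,b>0$, depending only on $\alpha$, such that for every $N$ the set $\Theta_\kappa$ contains two symmetric instances with the following property. Any algorithm that satisfies \eqref{eq:sound} on both has regret at least $bN^{2/3}$ on one of them.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\section{Case Study}\label{sec:case}

The symmetric instance in \cite[Table I]{dnh} has $\alpha=0.05$ and a best class of accuracy $0.81$. We compare the two approaches on this class by direct calculation.

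DirectionTest can stop after $t$ queries only if $t\log2>\log(2t/\alpha)$. It therefore makes at least $9$ queries on every item.

Now consider stopping when one response leads the other by $m$ votes. By the gambler's ruin formulas, $m=2$ gives error about $0.05215$ with $2.889$ queries on average, and $m=3$ gives error about $0.01274$ with $4.715$ queries. Choosing $m=3$ with probability $0.055$ and $m=2$ otherwise gives error below $0.05$, with fewer than $3$ queries on average.

By Theorem~\ref{thm:main}, the limiting cost per item of CWT as $N\to\infty$ is less than a third of the cost of DirectionTest on this class.

\section{Concluding Remarks}

Estimated confusion matrices can be used for labelling with no loss of validity, and at a vanishing excess cost per item over an oracle.

Our lower bounds leave two cases open. Theorem~\ref{thm:lower} uses asymmetric matrices, so a better dependence on $L$ may be possible when symmetry is known. The instances of Theorem~\ref{thm:fixed} depend on $\alpha$, so a smaller regret may be possible when $\kappa$ is fixed, $\alpha$ is small and $N$ exceeds $\alpha^{-3}$. We have not optimized constants or evaluated CWT at moderate $N$, and the size of its linear program is exponential in $M$.

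\onecolumn
\appendices

\section{Proofs for the Oracle Cost}\label{app:oracle}

\subsection{Standard facts about tests}

We use the chain rule and data processing inequality in the following form; see \cite[Lemma 1]{kcg}. Suppose a procedure stops almost surely in each of two environments. The KL divergence between the laws $P,P'$ of its record is the $P$-expectation of the sum of the divergences between the conditional laws of the successive observations. This divergence is at least $d(P(A),P'(A))$ for every event $A$ of the record. We also use the inequality $d(1-\beta,\beta)\ge\log(1/(2.4\beta))$ from \cite{kcg}.

Fix $\theta\in\Theta_\kappa$ and a test. Let $\Lambda_t$ be the log-likelihood ratio of label 1 to label 0 after $t$ responses. Then $|\Lambda_t|\le Ct$, and $P_0(A)=\E_1[e^{-\Lambda_\tau}\mathbf I(A)]$ for every event $A$ of the record. We state the next facts for label 1. Their versions for label 0 follow by exchanging the labels.

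If $\E_1\tau<\infty$, optional stopping for a martingale with bounded increments gives
\begin{equation}\label{eq:wald}
\Lambda_\tau=\sum_kD_k(1)\tau_k+Z,\qquad \E_1Z=0,\qquad \E_1Z^2\le C\,\E_1\tau.
\end{equation}

By compactness, there is $\gamma=\gamma(\kappa)>0$ with $\sum_z\sqrt{c_k(0,z)c_k(1,z)}\le e^{-2\gamma}$ throughout $\Theta_\kappa$. Then $e^{-\Lambda_t/2+2\gamma t}\mathbf I(\tau\ge t)$ is a supermartingale under $P_1$, so
\begin{equation}\label{eq:tail}
P_1(\tau\ge t,\ \Lambda_t\le x)\le e^{x/2-2\gamma t}.
\end{equation}

Finally, suppose both errors are at most $\beta\le1/2$, and put $l=\log(1/\beta)$. Then
\begin{equation}\label{eq:info}
\sum_kD_k(1)\,\E_1\tau_k\ge d(1-\beta,\beta)\ge l-1,\qquad \E_1(l-\Lambda_\tau)_+\le3.
\end{equation}
The first statement is data processing applied to the verdict. For the second, split according to the verdict and change measure to obtain
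\[
P_1(\Lambda_\tau\le l-u)\le e^{-u}+\min(\beta,e^{l-u}).
\]
The integral of the right side over $u\ge0$ is $1+2l\beta+\beta\le3$.

\subsection{Proof of Lemma \ref{lem:oracle}}

Since $p_k\ge r_iD_k(i)$, inequality \eqref{eq:info} gives $\E_iQ\ge r_i(l-1)$ for every test with errors at most $\beta$. This proves the lower bound in \eqref{eq:first}.

For the upper bound, let class $k_i$ attain $r_i$. The \emph{switching test at level $\beta$} queries $k_1$ when $\Lambda_t\ge0$ and $k_0$ otherwise. It stops when $|\Lambda_t|\ge l$ and returns $\mathbf I(\Lambda_t>0)$. Its errors are at most $e^{-l}=\beta$ by change of measure. By \eqref{eq:tail}, $\E_1\tau$ is finite, and the expected number of queries made under $P_1$ while $\Lambda_t<0$ is at most $\sum_te^{-2\gamma t}\le C$. Every other query has price $r_1D_{k_1}(1)$. Hence \eqref{eq:wald} gives $\E_1Q\le r_1\E_1\Lambda_\tau+C\le r_1l+C$. Label 0 is treated in the same way.

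For $x\ge1$, \eqref{eq:lip} follows from \eqref{eq:first}. For $x<1$, write $\beta e^{-x}=(1-\lambda)\beta+\lambda\beta/e$, where $\lambda=(1-e^{-x})/(1-e^{-1})\le2x$. Randomizing between tests shows that $V_\theta$ is convex. So $V_\theta(\beta e^{-x})-V_\theta(\beta)\le\lambda(V_\theta(\beta/e)-V_\theta(\beta))\le Cx$. \hfill\rule{2mm}{2mm}

\section{Proofs for the Upper Bound}\label{app:main}

\subsection{Proof of Lemma \ref{lem:sign}}

Under label 1, $S_t$ has positive drift. By Hoeffding's inequality, it lies at or below the negative threshold at time $t$ with probability at most $\beta/(t(t+1))$. These bounds sum to $\beta$. The test stops by the strong law of large numbers. On $\Theta_\kappa$ the drift is at least $2\kappa$, and the threshold is at most $\kappa t$ once $t\ge C\log(1/\beta)$. For such $t$, the test continues past time $t$ with probability at most $e^{-\kappa^2t/2}$. Summing over $t$ bounds the cost. Label 0 is symmetric. \hfill\rule{2mm}{2mm}

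\subsection{The linear program}

We use the occupation measure formulation of constrained control; see \cite{altman}. Let $v=(v_{kz})$ count the responses $z$ received from each class $k$, with total at most $T$. An action $a$ is a query to one of the $M$ classes or one of the two verdicts. For a given test and history, multiply the probabilities of the actions taken along the history by the probability of taking $a$ next. Let $x(v,a)$ be the sum of these products over histories with counts $v$.

Under $\hat\theta$ and label $i$, the test reaches $v$ and takes $a$ with probability $x(v,a)\prod_{k,z}\hat c_k(i,z)^{v_{kz}}$. So the objective and constraints of \eqref{eq:lp} are linear in $x$. The variables are nonnegative and satisfy
\[
\sum_ax(0,a)=1,\qquad \sum_ax(v,a)=\sum_{(k,z):\,v_{kz}>0}x(v-\mathbf 1_{kz},\text{query }k)\quad(v\ne0),
\]
where $\mathbf 1_{kz}$ is a unit vector, and no query is allowed when the total is $T$. Conversely, any solution is realized by the test that chooses $a$ at $v$ with probability proportional to $x(v,a)$. The solutions form a bounded polytope, so a feasible program attains its minimum.

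\subsection{Proof of Theorem \ref{thm:main}}

\emph{Accuracy.} Termination follows from Lemma~\ref{lem:sign}. Condition on the label vector. Some verdict in Step 1 is wrong with probability at most $N\delta=\alpha/(2N)$. Now condition also on a record of Step 1 in which all verdicts are right. If the algorithm halts there, it makes no error. Otherwise, Hoeffding's inequality gives
\begin{equation}\label{eq:xi}
P(n\xi^2>u)\le4Me^{-2u}\quad(u\ge0),\qquad\text{and hence}\qquad \E e^{n\xi^2}\le1+4M\le5M.
\end{equation}
Given the whole explore phase, $\hat\pi$ errs on item $j$ with probability at most $\alpha'e^{sn\xi^2}$. This follows from Lemma~\ref{lem:transfer} or Lemma~\ref{lem:sign}, according to the choice made in Step 4. As $s\le1$, Jensen's inequality bounds the mean of this quantity by $\alpha'(5M)^s=\alpha(1-1/(2N))$. Adding $\alpha/(2N)$ proves the first claim.

\emph{Preparations for the cost bound.} Fix $\theta\in\Theta_\kappa$. We apply Appendix~\ref{app:oracle} and Lemmas~\ref{lem:trim} and~\ref{lem:stable} below on $\Theta_{\kappa/2}$, and take $\gamma=\gamma(\kappa/2)$. For $C_1\ge1$, call a test \emph{$C_1$-light} under an instance if
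\[
P_i(\tau>t)\le e^{-\gamma t}\quad\text{for both labels $i$ and all integers }t\ge C_1L.
\]
We say \emph{light} when $C_1$ depends only on $\kappa$ and $M$. Put $\rho=n/N$. Since $n\ge L\sqrt N$, $n^{3/2}\ge NL$ and $n\le CLN^{2/3}$,
\begin{equation}\label{eq:rho}
\max\Bigl\{\frac1N,\ s,\ \frac L{\sqrt N},\ \frac L{\sqrt n},\ \frac{L^2}n,\ \frac{L^2}{sn}\Bigr\}\le\rho\le CLN^{-1/3}.
\end{equation}
It suffices to show that $\Reg_\theta\le Cn$.

\emph{Cost of exploration.} In Step 1, the verdicts on different items are independent, and each value has probability at least $\kappa/2$. So item $j$ is reached with probability at most $2(1-\kappa/2)^{j-1}$, independently of its own label and responses. By Lemma~\ref{lem:sign}, Step 1 costs at most $C\log(1/\delta)\le Cn$ in expectation. Steps 2 and 3 cost at most $Cn$.

Whichever test is chosen in Step 4, its expected cost under either label is at most $CT$. If $N$ is below a constant $N_0$, Step 5 therefore costs at most $CL\le Cn$. We may thus assume $N\ge N_0$, with $N_0=N_0(\kappa,M)$ as large as needed.

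\emph{A good event.} Regard the responses of Step 3 as drawn even if the algorithm halts earlier. They are i.i.d.\ with mean $\E f=w_0(1-c_1(0))+w_1c_1(1)$. Put $\zeta=|f-\E f|$. Let $\mathcal G$ be the event that $J_0,J_1$ are found and correctly labelled, $\xi\le N^{-1/6}L^{-1/2}$, and $\zeta\le N^{-1/6}$.

We have $n/L\ge\sqrt N$ and $\min(n,N)\ge N^{2/3}/2$. So the probability of reaching Step 5 outside $\mathcal G$ is at most
\[
N\delta+4Me^{-2N^{1/6}}+2e^{-N^{1/3}}\le C/N.
\]
This case contributes at most $CT\le Cn$ to the expected cost.

On $\mathcal G$ we have $\hat\theta\in\Theta_{\kappa/2}$ and $|\hat w_1-w_1|\le C(\xi+\zeta)$. Also $\psi(t)\le C\rho t^2/L^2$ by \eqref{eq:rho}. Define
\[
g(t)=t\xi/\kappa+\psi(t),\qquad \eta=\rho+L\xi+L^2\xi^2+L\zeta.
\]
For $1\le t\le T$ we have $g(t)/t\le CN^{-1/6}+CN^{-1/3}(1+\log N)^2$. Hence, on $\mathcal G$ and for $N_0$ large,
\begin{equation}\label{eq:small}
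g(t)\le\gamma t/2\quad(t\le T),\qquad e^{-\gamma T}\le\alpha^3/N,\qquad \eta\le CL.
\end{equation}
By \eqref{eq:xi}, \eqref{eq:rho} and $\E\zeta\le\min(n,N)^{-1/2}$, we also have $\E[\eta\,\mathbf I(\mathcal G)]\le C\rho$. We next fix an outcome of the explore phase in $\mathcal G$ and show that $K_\theta(\hat\pi)\le V_\theta(\alpha)+C\eta$.

\emph{A feasible test of nearly optimal cost.} Let $\beta\in[\alpha^3,\alpha]$. The switching test at level $\beta/2$ is light under $\theta$ by \eqref{eq:tail}, and costs at most $CL$. Apply Lemma~\ref{lem:trim} with this test as $\pi^\circ$, with zero in place of $\psi$, and with no horizon. Mixtures of light tests are light. So there is a $C_1$-light test under $\theta$, with $C_1=C_1(\kappa,M)$, that has errors at most $\beta$ and cost at most $V_\theta(\beta)+1/N$.

Let $\pi_\beta$ be this test cut off after $T$ queries, with an arbitrary verdict if it is cut off. It is still $C_1$-light and costs no more. We may assume $T\ge C_1L$, so its errors under $\theta$ are at most $\beta+e^{-\gamma T}\le\beta e^{1/N}$.

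Choose an integer $t_0$ with $C_1L\le t_0\le CL$ and
\[
\sum_{t>t_0}t^2e^{\gamma t/2}e^{-\gamma(t-1)}\le\alpha^3.
\]
For $t_0<t\le T$, we have $e^{g(t)}-1\le g(t)e^{g(t)}\le g(t_0)t^2e^{\gamma t/2}$. Since $\hat c_k(i,z)/c_k(i,z)\le e^{\xi/\kappa}$, the test $\pi_\beta$ satisfies
\begin{align*}
\hat\E_i\bigl[e^{\psi(\tau)}\mathbf I(\hat\ell\ne i)\bigr]
&\le\E_i\bigl[e^{g(\tau)}\mathbf I(\hat\ell\ne i)\bigr]\\
&\le e^{g(t_0)}P_i(\hat\ell\ne i)+\E_i\bigl[(e^{g(\tau)}-1)\mathbf I(\tau>t_0)\bigr]\\
&\le\beta e^{g(t_0)+1/N}+g(t_0)\alpha^3\ \le\ \beta e^{2g(t_0)+1/N}.
\end{align*}

Set $x=2g(t_0)+1/N+\log(\alpha/\alpha')$. Since $\log(\alpha/\alpha')\le1/N+s\log(5M)$, we have
\[
1/N\le x\le C(L\xi+\rho)\le L
\]
for $N_0$ large. Take $\beta=\alpha e^{-x}$. Both $\beta$ and $\beta/2$ lie in $[\alpha^3,\alpha]$, and so does $\alpha'$. By the preceding bound, $\pi_\beta$ is feasible for \eqref{eq:lp}, and $\pi_{\beta/2}$ is feasible even with $\alpha'/2$ in place of $\alpha'$.

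Under $\theta$, both tests have errors at most $\alpha$. Lemma~\ref{lem:oracle} gives $K_\theta(\pi_\beta)\le V_\theta(\alpha)+Cx\le r(\theta)L+C(1+x)$. As $\xi^2L\le N^{-1/3}$, Lemma~\ref{lem:stable} applies and yields
\begin{equation}\label{eq:comp}
K_{\hat\theta}(\pi_\beta)\le V_\theta(\alpha)+Cx+CL\xi\sqrt{1+x}+CL(\xi+\zeta)\le V_\theta(\alpha)+C\eta.
\end{equation}
Here we used $L\xi\sqrt{1+x}\le L\xi+L^2\xi^2+x$. The same calculation with $x+\log2$ gives $K_{\hat\theta}(\pi_{\beta/2})\le V_\theta(\alpha)+C(1+\eta)\le CL$.

\emph{True cost of the chosen test.} Apply Lemma~\ref{lem:trim} under $\hat\theta$, with the function $\psi$, horizon $T$, level $\alpha'$ and $\pi^\circ=\pi_{\beta/2}$. No feasible test is cheaper than $\hat\pi$, so $\hat\pi$ is light under $\hat\theta$. Its errors under $\hat\theta$ are at most $\alpha'\le\alpha$. The function $r$ is Lipschitz on $\Theta_{\kappa/2}$, so \eqref{eq:comp} and \eqref{eq:first} give
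\[
K_{\hat\theta}(\hat\pi)\le V_\theta(\alpha)+C\eta\le r(\hat\theta)L+C(1+\eta).
\]
Now apply Lemma~\ref{lem:stable} with the roles of the two instances exchanged:
\[
K_\theta(\hat\pi)\le K_{\hat\theta}(\hat\pi)+CL\xi\sqrt{1+\eta}+CL(\xi+\zeta)\le V_\theta(\alpha)+C\eta.
\]
Since $w_i\ge\kappa$, this also shows that $\E_iQ\le CL$ for $\hat\pi$ under $\theta$.

\emph{Conclusion.} Let $N_1$ be the number of items with label 1. Given the labels and the explore phase, on $\mathcal G$ the expected cost of Step 5 is
\[
(N-N_1)\E_0Q+N_1\E_1Q\le NV_\theta(\alpha)+CN\eta+CL|N_1-Nw_1|.
\]
Taking expectations over $\mathcal G$ gives at most $NV_\theta(\alpha)+CN\rho+CL\sqrt N\le NV_\theta(\alpha)+Cn$. Together with the earlier contributions, this proves $\Reg_\theta\le Cn$. \hfill\rule{2mm}{2mm}

\medskip
It remains to prove the two lemmas used above. The first shows that a test without light tails can be made cheaper.

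\begin{lemma}\label{lem:trim}
Let $\theta\in\Theta_\kappa$, $\gamma=\gamma(\kappa)$, $T\le\infty$ and $\beta\in[\alpha^3,\alpha]$. Let $\psi$ be any function with $0\le\psi(t)\le\gamma t$ for $t\le T$. Let $\mathcal F(\beta)$ be the set of tests with $\tau\le T$ and $\E_i[e^{\psi(\tau)}\mathbf I(\hat\ell\ne i)]\le\beta$ for both $i$. Suppose some $\pi^\circ\in\mathcal F(\beta/2)$ has $K_\theta(\pi^\circ)\le AL$, where $A\ge1$. Then there is $C_1=C_1(\kappa,A)$ with the following property. If $\pi\in\mathcal F(\beta)$ has finite cost and is not $C_1$-light, then some mixture of $\pi^\circ$ and a $C_1$-light test belongs to $\mathcal F(\beta)$ and is strictly cheaper than $\pi$.
\end{lemma}

\begin{proof}
Put $B=\log(4AL/(\kappa^2\beta))$, so that $0<B\le C(\kappa,A)L$. Let $\pi^-$ follow $\pi$, with one change. If $\pi$ is about to make another query at a time $t$ with $|\Lambda_t|\ge B+\psi(t)$, then $\pi^-$ interrupts it and returns $\mathbf I(\Lambda_t>0)$. By \eqref{eq:tail}, the test $\pi^-$ satisfies
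\[
P_i(\tau>t)\le e^{B/2-3\gamma t/2}\le e^{-\gamma t}\qquad(t\ge B/\gamma).
\]
So $\pi^-$ is $C_1$-light for a suitable $C_1(\kappa,A)$.

Let $q_i$ be the $P_i$-probability of an interruption with verdict $i$, and let $q=\max(q_0,q_1)$. A finite history is possible under one label exactly when it is possible under the other. So $q=0$ would imply $\pi=\pi^-$ almost surely under both labels. Hence $q>0$.

Each interruption saves at least one query, so $K_\theta(\pi^-)\le K_\theta(\pi)-\kappa^2q$. Under label 0, interruptions add at most
\[
\E_1\bigl[e^{\psi(\tau)-\Lambda_\tau}\mathbf I(\text{interruption with verdict }1)\bigr]\le e^{-B}q
\]
to the weighted error, where $\tau$ refers to $\pi^-$. The same bound holds under label 1.

Now run $\pi^\circ$ with probability $\lambda=2e^{-B}q/\beta=\kappa^2q/(2AL)\le1$, and $\pi^-$ otherwise. Each weighted error is at most $(1-\lambda)(\beta+e^{-B}q)+\lambda\beta/2\le\beta$. The cost is at most $K_\theta(\pi)-\kappa^2q+\lambda AL=K_\theta(\pi)-\kappa^2q/2$.
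\end{proof}

\medskip
The second lemma shows that the cost of a light, nearly optimal test is stable under perturbation of the instance.

\begin{lemma}\label{lem:stable}
Let $\theta,\theta'\in\Theta_\kappa$ have the same prices, and put $\xi=\max_{k,i}|c_k(i)-c'_k(i)|$. Let $\pi$ be a test with bounded $\tau$. Suppose that under $\theta$ it is $C_1$-light, has errors at most $\alpha$, and has $K_\theta(\pi)\le r(\theta)L+y$ for some $y\ge1$. If $\xi^2L\le b(\kappa)$, then
\[
|K_{\theta'}(\pi)-K_\theta(\pi)|\le C\bigl(L\xi\sqrt y+L|w'_1-w_1|\bigr),
\]
where $C$ depends only on $\kappa$ and $C_1$.
\end{lemma}

\begin{proof}
We first bound the fluctuations of $Q$ under $\theta$ and label 1. By \eqref{eq:info}, $\E_0Q\ge r_0(L-1)$. Since $w_1\ge\kappa$, it follows that $\E_1Q\le r_1L+Cy$. Let $W=\sum_k(p_k-r_1D_k(1))\tau_k\ge0$. By \eqref{eq:wald},
\[
Q-r_1L=W+r_1(\Lambda_\tau-L)-r_1Z.
\]
Put $Y=W+r_1|\Lambda_\tau-L|$. By \eqref{eq:info},
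\[
\E_1Y=\E_1[Q-r_1L]+2r_1\E_1(L-\Lambda_\tau)_+\le Cy.
\]
Also $Y\le C(\tau+L)$. Splitting at $t_1=\lceil C_1L\rceil$ and using lightness gives
\[
\E_1Y^2\le CL\,\E_1Y+C\sum_{t>t_1}t^2e^{-\gamma(t-1)}\le CLy.
\]
Since $\E_1Z^2\le C\E_1\tau\le CL$, we obtain $\E_1(Q-r_1L)^2\le CLy$.

Next, let $\Gamma$ be the likelihood ratio of the record under $\theta'$ to that under $\theta$, both with label 1. Each response contributes a factor $1+u$, where $|u|\le\xi/\kappa$ and $u$ has conditional mean zero. The conditional mean of $(1+u)^4$ is therefore at most $e^{C_2\xi^2}$, for some $C_2=C_2(\kappa)$. Hence $\E_1[\Gamma^4e^{-C_2\xi^2\tau}]\le1$.

Lightness gives $\E_1e^{\gamma\tau/2}\le e^{CL}$. Choose $b(\kappa)\le1$ small enough that $C_2\xi^2\le\gamma/2$. The Cauchy--Schwarz and Jensen inequalities then give
\[
\E_1\Gamma^2\le\bigl(\E_1e^{C_2\xi^2\tau}\bigr)^{1/2}\le e^{C\xi^2L}\le1+C\xi^2L.
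\]
As $\E_1\Gamma=1$, the expected cost under label 1 changes by
\[
\bigl|\E_1[(\Gamma-1)(Q-r_1L)]\bigr|\le\sqrt{C\xi^2L}\,\sqrt{CLy}\le CL\xi\sqrt y.
\]
The same holds under label 0. Changing the prior contributes at most $CL|w'_1-w_1|$, because $\E_iQ\le CL$.
\end{proof}

\section{Proofs for the Lower Bounds}\label{app:lower}

In this appendix $w=(1/2,1/2)$. We describe two classes. Any further classes are copies of class 1, and their queries are counted as class-1 queries. Let $\tau_{jk}$ be the number of class-$k$ queries on item $j$, and put $\tau_j=\tau_{j1}+\tau_{j2}$ and $Q_j=p_1\tau_{j1}+p_2\tau_{j2}$. We may assume that the algorithm has finite expected cost on the instances where its regret is being bounded.

\subsection{Proof of Theorem \ref{thm:lower}}

Fix $\lambda\in(\nu/3,1)$. Constants in this proof depend at most on $\nu$ and $\lambda$, and $\alpha$ is small in terms of these.

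\emph{The instances.} Put
\[
m=\Bigl\lfloor\log\frac{1-\alpha}\alpha\Bigr\rfloor,\qquad a=\frac1m\log\frac{1-\alpha}\alpha\in[1,2),\qquad q=e^a,\qquad S=q^2+q+1.
\]
Let $v=d(1-\alpha,\alpha)=(1-2\alpha)ma$, so that $L-1\le v\le L$. Define $\theta_\epsilon$ by
\[
c_1(0)=c_1(1)=\frac q{1+q},\qquad c_2(1)=\frac{q^2}S,\qquad c_2(0)=\frac{q^2+q}S+\epsilon.
\]
At $\epsilon=0$, class 1 moves the log-likelihood ratio by $\pm a$, and class 2 moves it by $2a$ or $-a$. For all $\epsilon$, let the price $p_k$ be the value of $D_k(1)$ at $\epsilon=0$. Then $p_1=D_1(0)=D_1(1)$, and at $\epsilon=0$ we have $p_2-D_2(0)=a(q-1)^2/S>0$.

Note that $D_2(1)=d(q^2/S,1/S-\epsilon)$ has positive derivative in $\epsilon$. By compactness of $1\le a\le2$, there are absolute constants $\epsilon_0,\kappa_0>0$ such that, for $|\epsilon|\le\epsilon_0$, we have $\theta_\epsilon\in\Theta_{\kappa_0}$ and
\begin{equation}\label{eq:inst}
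p_2-D_2(0)\ge b,\qquad D_2(1)=(1+\sigma_\epsilon)p_2,\qquad b\le\sigma_\epsilon/\epsilon\le C\quad(\epsilon\ne0).
\end{equation}
Lemma~\ref{lem:gain} below shows that the oracle pays at most $v$ per item on each $\theta_\epsilon$, and at most $v-bL\epsilon$ when $\epsilon\ge\alpha^\lambda$. We show that a sound algorithm cannot obtain this saving cheaply.

\emph{A basic inequality.} Let $U_i=\sum_{j:\ell_j=i}\tau_{j2}$. View the queries on item $j$ as a test. By \eqref{eq:info} and \eqref{eq:inst}, under every $\theta_\epsilon$,
\begin{align}
\E[Q_j\mid\ell_j=0]&\ge v+b\,\E[\tau_{j2}\mid\ell_j=0],\label{eq:lab0}\\
\E[p_1\tau_{j1}+(1+\sigma_\epsilon)p_2\tau_{j2}\mid\ell_j=1]&\ge v.\label{eq:lab1}
\end{align}

\emph{Case 1: $N\le L^2$.} Here $L\sqrt N\ge(NL)^{2/3}$. Take $\epsilon=b_1/\sqrt N$ for a small constant $b_1\le\epsilon_0$. Then $\epsilon\ge b_1/L\ge\alpha^\lambda$.

Compare $\theta_\epsilon$ given $\ell_j=1$ with $\theta_0$ given $\ell_j=0$, and include the other labels in the record. A class-$k$ query on item $j$ contributes divergence exactly $p_k$. A class-2 query on another item of label 0 contributes at most $C\epsilon^2$. All other queries contribute zero. The algorithm is sound on both instances, so data processing on $\{\hat\ell_j=1\}$ gives, under $\theta_\epsilon$,
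\[
\E[Q_j\mid\ell_j=1]+C\epsilon^2\,\E[U_0\mid\ell_j=1]\ge v.
\]
Use $\E[U_0\mid\ell_j=1]\le2\E U_0$, average with \eqref{eq:lab0}, and sum over $j$. For $b_1$ small enough,
\[
\Cost_{\theta_\epsilon}\ge Nv+(b-CN\epsilon^2)\,\E U_0\ge Nv.
\]
Lemma~\ref{lem:gain} now gives $\Reg_{\theta_\epsilon}\ge bNL\epsilon$, which is a constant multiple of $L\sqrt N$.

\emph{Case 2: $L^2<N\le\alpha^{-\nu}$.} Here $(NL)^{2/3}\ge L\sqrt N$. Take $\epsilon=(NL)^{-1/3}$, so that $\alpha^\lambda\le\epsilon\le\epsilon_0$ and $NL\epsilon=\epsilon^{-2}=(NL)^{2/3}$. Subscripts $\pm$ refer to $\theta_{\pm\epsilon}$. Let $\omega\in(0,1)$ be a small constant. If $\Reg_-\ge\omega NL\epsilon$ we are done, so assume otherwise.

By Lemma~\ref{lem:gain}, \eqref{eq:lab0} and \eqref{eq:lab1},
\[
\omega NL\epsilon\ge\Cost_--Nv\ge b\,\E_-U_0+b\epsilon\,\E_-U_1.
\]
Hence $\E_-U_0\le C\omega/\epsilon^2$, $\E_-U_1\le C\omega NL$, and $\sum_j\E_-\tau_j\le CNL$. The two instances differ only in $c_2(0)$. So the divergence from the joint law of labels and record under $\theta_{-\epsilon}$ to that under $\theta_\epsilon$ is at most $C\epsilon^2\E_-U_0\le C\omega$. By Pinsker's inequality, their total variation distance is at most $C\sqrt\omega$.

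Consider
\[
G=\sum_{j:\ell_j=1}(v-p_1\tau_{j1})_+\in[0,NL].
\]
Under $\theta_{-\epsilon}$ and $\ell_j=1$, let $\Lambda^{(j)}$ and $Z_j$ be the terms of \eqref{eq:wald} for item $j$. Then
\[
(v-p_1\tau_{j1})_+\le(L-\Lambda^{(j)})_++C\tau_{j2}+|Z_j|.
\]
By \eqref{eq:wald}, \eqref{eq:info} and the Cauchy--Schwarz inequality,
\[
\E_-G\le3N+C\,\E_-U_1+C\Bigl(N\sum_j\E_-\tau_j\Bigr)^{1/2}\le CNL(\omega+L^{-1/2}).
\]
The total variation bound then gives $\E_+G\le CNL(\sqrt\omega+L^{-1/2})$.

Under $\theta_\epsilon$, inequality \eqref{eq:lab1} can be rewritten as
\[
\E_+[Q_j\mid\ell_j=1]\ge v-\frac{\sigma_\epsilon}{1+\sigma_\epsilon}\,\E_+[v-p_1\tau_{j1}\mid\ell_j=1].
\]
With \eqref{eq:lab0}, this gives $\Cost_+\ge Nv-C\epsilon\,\E_+G$. By Lemma~\ref{lem:gain},
\[
\Reg_+\ge NL\epsilon\,\bigl(b-C\sqrt\omega-CL^{-1/2}\bigr).
\]
For $\omega$ and $\alpha$ small, the bracket is at least $b/2$. This completes the proof. \hfill\rule{2mm}{2mm}

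\begin{lemma}\label{lem:gain}
For $|\epsilon|\le\epsilon_0$, we have $V_{\theta_\epsilon}(\alpha)\le v$. For each $\lambda\in(0,1)$ there is $b>0$ such that, for all sufficiently small $\alpha$ and all $\epsilon\in[\alpha^\lambda,\epsilon_0]$, we have $V_{\theta_\epsilon}(\alpha)\le v-bL\epsilon$.
\end{lemma}

\begin{proof}
Let $aX_t$ be the log-likelihood ratio computed for $\epsilon=0$, so that $X_t$ is an integer. Consider any test with finite expected length that stops exactly at $X=m$ with verdict 1, or at $X=-m$ with verdict 0. Under $\theta_0$, change of measure gives $e_0=q^{-m}(1-e_1)$ and $e_1=q^{-m}(1-e_0)$. Since $q^{-m}=\alpha/(1-\alpha)$, both errors equal $\alpha$. By \eqref{eq:wald} and the choice of prices, $\E_1Q=\E_1[aX_\tau]=v$. If the test uses only class 1, then also $\E_0Q=v$, and its law does not depend on $\epsilon$. This proves the first claim.

For $\epsilon>0$ we have $r(\theta_\epsilon)=\frac12+\frac1{2(1+\sigma_\epsilon)}\le1-b\epsilon$. By \eqref{eq:first}, $V_{\theta_\epsilon}(\alpha)\le v-bL\epsilon+C$. This proves the second claim when $L\epsilon$ exceeds a sufficiently large constant $C_3$. Assume from now on that $L\epsilon\le C_3$.

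Put $h=\lceil(1+\lambda)m/2\rceil$ and $J=\lfloor(m-2-h)/2\rfloor$. For small $\alpha$, we have $\max(4,bL)\le J\le L$. For $u\in\{m-1,m\}$, define a test $\pi_u$ as follows. It uses class 1, except for one block of $J$ class-2 queries made when $X$ first reaches $h$. It stops with verdict 0 at $X=-m$, and with verdict 1 at $X=u$. During the block $0<X\le m-2$, so neither boundary is overshot.

Under label 1, nothing depends on $\epsilon$. So $\pi_m$ has $e_1=\alpha$ and $\E_1Q=v$. The test $\pi_{m-1}$ stops at least one query earlier, with verdict 1, whenever $\pi_m$ returns 1. Hence it has $e_1\le\alpha$ and $\E_1Q\le v-p_1/2$.

Under label 0, both tests agree with the pure class-1 test until $X$ reaches $h$. This happens with probability at most $q^{-h}\le2\alpha^{(1+\lambda)/2}$. The expected remaining cost is then at most $CL$, since the block is followed by a walk with negative drift on an interval of length at most $2m$. So for both tests
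\[
\E_0Q\le v+CL\alpha^{(1+\lambda)/2}.
\]

To bound $e_0$, let $\Pi$ be the likelihood ratio of the block responses under $\theta_\epsilon$ to that under $\theta_0$, both with label 0. Every history of $\pi_u$ with verdict 1 contains the block. Its probability under $\theta_\epsilon$ and label 0 is $q^{-u}\Pi$ times its probability under label 1. Under label 1, given that the block starts, the $J$ factors of $\Pi$ are independent with mean $1-\epsilon(q^2-1/q)\le e^{-\epsilon}$. Hence $e_0(\pi_u)\le q^{-u}e^{-J\epsilon}$.

Now run $\pi_{m-1}$ with probability $t=\min(1,J\epsilon/14)$, and $\pi_m$ otherwise. Then $e_1\le\alpha$. Using $q-1<7$ and $2\alpha\le J\epsilon/2$, we also get
\[
e_0\le\frac\alpha{1-\alpha}\bigl(1+(q-1)t\bigr)e^{-J\epsilon}\le\alpha\,e^{2\alpha+7t-J\epsilon}\le\alpha.
\]
The cost is at most $v-tp_1/4+CL\alpha^{(1+\lambda)/2}$. Finally, $t\ge bL\epsilon$ because $L\epsilon\le C_3$, and $\alpha^{(1+\lambda)/2}\le\epsilon\,\alpha^{(1-\lambda)/2}$. For small $\alpha$ the cost is therefore at most $v-bL\epsilon$.
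\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}

Constants in this proof depend only on $\alpha$. Take unit prices and $\epsilon=\frac12(\frac12-\alpha)N^{-1/3}$. In instance $\theta^{(1)}$, class 1 has symmetric accuracy $1-\alpha$ and class 2 has symmetric accuracy $1-\alpha-\epsilon$. In $\theta^{(2)}$ the accuracies are exchanged. Both instances lie in $\Theta_\kappa$ for $\kappa=\min\{\alpha,\frac12(\frac12-\alpha)\}$.

One query to the better class meets the error threshold, so $V_\theta(\alpha)\le1$ on both. Let $R$ be the larger of the two values of $\Cost_\theta-N$. It suffices to prove $R\ge bN^{2/3}$.

\emph{A cheap algorithm makes few repeated queries.} Fix either instance and an item $j$. Let $\tau_j^-$ count its queries to the worse class, and put $u_j=P(\tau_j=0)$. Histories with $\tau_j=0$ have the same probabilities under both values of $\ell_j$. Let $e'_i$ be the error probability given $\ell_j=i$ and $\tau_j\ge1$, and let $\bar e=(e'_0+e'_1)/2$. By \eqref{eq:sound}, $u_j\le2\alpha<1$ and $u_j/2+(1-u_j)\bar e\le\alpha$.

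Put $\phi(x)=d(1-x,x)$. This function is strictly convex, decreasing on $(0,1/2]$, and zero at $1/2$. Average the two KL divergences between the records given $\ell_j=0$ and given $\ell_j=1$. Data processing and the joint convexity of $d$ give
\begin{align*}
\phi(\alpha)\E\tau_j-\bigl(\phi(\alpha)-\phi(\alpha+\epsilon)\bigr)\E\tau_j^-
&\ge\frac{1-u_j}2\bigl(d(1-e'_1,e'_0)+d(1-e'_0,e'_1)\bigr)\\
&\ge(1-u_j)\,\phi(\bar e)\\
&\ge\phi(\alpha)+u_j\Bigl(-\phi'(\alpha)\bigl(\tfrac12-\alpha\bigr)-\phi(\alpha)\Bigr).
\end{align*}
The last step uses the tangent to $\phi$ at $\alpha$ and the bound $(1-u_j)(\alpha-\bar e)\ge u_j(\frac12-\alpha)$. The coefficient of $u_j$ is positive by strict convexity. Also $\phi(\alpha)-\phi(\alpha+\epsilon)\ge b\epsilon$. Hence $\E\tau_j-1\ge bu_j+b\epsilon\,\E\tau_j^-$. Summing over $j$, on both instances,
\begin{equation}\label{eq:few}
\sum_ju_j\le CR,\qquad \sum_j\E\tau_j^-\le\frac{CR}\epsilon,\qquad \sum_j\E(\tau_j-1)_+=\sum_j(\E\tau_j-1+u_j)\le CR.
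\end{equation}

\emph{Only repeated queries distinguish the instances.} Enlarge the record by inserting $\ell_j$ just before the second query on item $j$, without showing it to the algorithm. On both instances, the first response on an item is a fair coin independent of the past. An inserted label equals the item's first response with conditional probability equal to the accuracy of the class that gave it. It therefore contributes divergence at most $C\epsilon^2$, as does each later response on that item. By \eqref{eq:few}, the divergence between the enlarged records is at most $C\epsilon^2R$.

Let $Y\in[0,N]$ count the items that receive a class-1 query. By \eqref{eq:few}, $\E Y\ge N-CR/\epsilon$ under $\theta^{(1)}$, and $\E Y\le CR/\epsilon$ under $\theta^{(2)}$. Pinsker's inequality gives
\[
N-CR/\epsilon\le CN\epsilon\sqrt R.
\]
Writing $R=\omega N^{2/3}$, this reads $1-C\omega\le C\sqrt\omega$. Hence $\omega\ge b$. \hfill\rule{2mm}{2mm}

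\end{document}
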